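\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\act}{\mathcal{A}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Payoff}{\mathit{Payoff}}
\newcommand{\Cost}{\mathit{Cost}}
\newcommand{\Gain}{\mathit{Gain}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\Est}{\texttt{Estimate}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\title{Threshold Halving: Safe and Near-Optimal Online Planning\\ in Constrained MDPs at the Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

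\begin{document}
\maketitle

\begin{abstract}
An online planner for a constrained Markov decision process (CMDP) uses a simulator to choose actions that earn a high expected payoff and keep expected costs below given thresholds. Kure\v{c}ka et al.\ proved that their planner, Threshold UCT, exceeds a single threshold by at most $\eps$ if it searches long enough. Their theorem bounds neither the length of the search nor the loss of payoff. We show that, for a fixed horizon and number of actions, $\tilde\Theta(\eps^{-2}\min\{m,\eps^{-2}\})$ simulator calls are necessary and sufficient to meet $m$ constraints and attain the optimal payoff, all within $\eps$. The bound is independent of the number of states and does not assume strict feasibility. For one constraint it is $\tilde O(\eps^{-2})$, the cost of estimating a single mean. The main new ingredient is a threshold update that hides the observed outcome among simulated ones and divides the cost budget by repeated halving.
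\end{abstract}

\section{Introduction}

\paragraph{Safe Online Planning}
When a decision process has too many states to be solved as a whole, an agent can plan online: it simulates possible futures, plays one action, and repeats. Without constraints, near-optimal play of this kind needs a number of simulations that is independent of the number of states \cite{kmn}. Safety requirements are commonly expressed by constrained Markov decision processes (CMDPs), which bound the expected accumulated cost by a threshold $\Delta$ \cite{altman}. We ask how many simulations online planning needs in this model.

\paragraph{Key Difficulty of Constrained Planning}
A constraint on an expectation couples all outcomes of an action. How much the agent may spend after one outcome depends on how much it would have spent after the others. Accurate value estimates are therefore not enough. The planner must also divide its budget among outcomes, most of which it never sees, and the outcome that really occurs may be absent from all of its earlier simulations.

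\paragraph{Limitations of previous approaches}
The tree-search planners CC-POMCP \cite{ccpomcp} and RAMCP \cite{ramcp} update the threshold after each step. Kure\v{c}ka, Nevyho\v{s}t\v{e}n\'y, Novotn\'y and Un\v{c}ovsk\'y \cite{tuct} observed that these updates can be unsound. Their Threshold UCT (T-UCT) instead divides the budget according to estimated Pareto curves. They prove that for every CMDP with a $\Delta$-feasible policy and every $\eps>0$, some number of iterations per step makes T-UCT $(\Delta+\eps)$-feasible.

\emph{Payoff limitations:} That theorem concerns cost only. A planner that ignores rewards and minimizes cost would also satisfy it.

\emph{Sampling limitations:} The number of iterations depends on the CMDP and is not quantified. The proof waits until every reachable history has been visited many times. Near-optimal finite bounds are known for tabular CMDPs, but they grow linearly with the number of states \cite{vys}. Bounds without this dependence have been obtained under linear structure in given features \cite{tys,lyv}.

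\paragraph{Our contributions}
We give a planner that is both $\eps$-feasible and $\eps$-optimal on every feasible CMDP with $m$ constraints. For a fixed horizon and number of actions, it makes $\tilde O(\eps^{-2}\min\{m,\eps^{-2}\})$ simulator calls, whatever the number of states. We also prove a lower bound that matches up to logarithmic factors. To our knowledge, the state-independent rate $\tilde O(\eps^{-2})$ is new even for $m=1$.

The guarantees are for a new planner, not for T-UCT itself. We keep T-UCT's scheme of Pareto estimates, randomized action selection and outcome-dependent thresholds, and we replace its sampling and its update rule.

\paragraph{Further related work}
Bellman equations for Pareto sets appear in \cite{bn}. Our value estimates are a variant of multilevel Monte Carlo \cite{heinrich,giles}, close to the recursive scheme of Beck et al.\ \cite{beck}. Cost close to $\eps^{-2}$ for nested expectations of fixed depth is known \cite{sw,swb}, and we claim no novelty for that step. Those works estimate values and do not address the division of a budget.

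Placing a real sample at a random position among simulated replicas is an idea from mechanism design, due to Hartline, Kleinberg and Malekian \cite{hkm}. What we add is the halving procedure, which avoids evaluating each replica accurately. For $m>\eps^{-2}$ we use the standard reduction of constraints to no-regret learning, as in \cite{miryoosefi}. The lower bound uses a counting argument in the style of Kashin's decomposition \cite{kashin}.

Finite-time analyses of tree search cover expected payoff \cite{shah} and some risk measures \cite{santos,trinh}, where no expected budget is shared between branches. Constrained search in continuous spaces is studied empirically in \cite{jamgochian}. State-independent algorithms also exist for online packing \cite{cetin}, where the randomness is exogenous and the constraints hold almost surely.

\section{Preliminaries}

We write $\mathcal D(X)$ for the distributions on a finite set $X$ and $\one$ for the all-ones vector. Vectors are compared coordinatewise. The letter $C$ and the $O$-notation stand for absolute constants, which may change between occurrences.

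\begin{definition}
A \emph{CMDP with $m\ge1$ constraints} consists of a finite state set $\states$, a set $\act$ of $A\ge2$ actions, a transition function $\delta\colon\states\times\act\to\mathcal D(\states)$, reward and cost functions $r,c_1,\dots,c_m\colon\states\times\act\times\states\to\R$, and an initial state $s_0$.
\end{definition}

\paragraph{CMDP dynamics}
Fix a horizon $T$ and discount factors $\gamma_0,\dots,\gamma_m\in(0,1]$. A \emph{history} $h=s_0a_0\dots s_i$ of length $|h|=i\le T$ is a sequence of transitions of positive probability. A \emph{policy} $\pi$ maps histories to $\mathcal D(\act)$, and
\[
\Payoff_\pi=\E^\pi\sum_{i<T}\gamma_0^i\,r(s_i,a_i,s_{i+1}),\qquad
\Cost^j_\pi=\E^\pi\sum_{i<T}\gamma_j^i\,c_j(s_i,a_i,s_{i+1}).
\]
We choose units so that $\sum_i\gamma_0^i|r|\le1$ and $\sum_i\gamma_j^i|c_j|\le1$ along every history.

A policy is \emph{$\Delta$-feasible} if $\Cost^j_\pi\le\Delta_j$ for all $j$. We assume that such a policy exists, and let $\Opt$ be the largest payoff of one. Lowering a threshold larger than $1$ to $1$ changes nothing, so we may take $\Delta\in[-1,1]^m$.

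\paragraph{Problem statement}
A \emph{simulator call} at $(s,a)$ returns an independent sample $t\sim\delta(s,a)$ together with its reward and costs. An \emph{online planner} is given $s_0$, $\act$, $T$, the discount factors, $\Delta$ and $\eps$. It plays one real episode and may call the simulator between steps. It may randomize and keep memory. As in \cite{tuct}, its payoff and costs are expectations over all randomness, including the simulations.

A planner is \emph{$\eps$-correct} if, on every CMDP as above,
\[
\Payoff\ge\Opt-\eps\qquad\text{and}\qquad\Cost^j\le\Delta_j+\eps\quad\text{for all }j.
\]
Let $n^*=n^*(\eps,m,T,A)$ be the least $n$ such that some $\eps$-correct planner never makes more than $n$ calls in an episode.

\section{Threshold Halving}

\paragraph{Gain vectors}
Put $d=m+1$. If the last transition of $h$ is $(s_i,a_i,s_{i+1})$, let
\[
g(h)=\big(\gamma_0^ir,\,-\gamma_1^ic_1,\,\dots,\,-\gamma_m^ic_m\big)(s_i,a_i,s_{i+1})\in\R^d
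\]
be the \emph{gain} of that step. Let $\Gain_\pi$ be the expected total gain of $\pi$, and let $y^*=(\Opt,-\Delta)$. Correctness then reads $\Gain\ge y^*-\eps\one$.

\paragraph{Pareto sets}
The \emph{Pareto set} $P(h)$ consists of all vectors that are at most the expected gain collected after $h$ by some policy.

A \emph{source} is a distribution $\mu$ on histories of a common positive length that can be sampled with at most one simulator call. We use two kinds. The source $\mu_{h,a}$ is the law of the history $hat$ obtained by playing $a$ after $h$. The source $\nu_I$ picks a uniformly random entry from a stored list $(h_i)_{i\in I}$. We have $P(h)=-\R_{\ge0}^d$ for $|h|=T$, and the Bellman equations take the form
\begin{equation}\label{eq:bellman}
P(h)=\conv\bigcup_{a\in\act}P(\mu_{h,a}),\qquad\text{where}\quad
P(\mu)=\sum_{h'}\mu(h')\big(g(h')+P(h')\big).
\end{equation}

\paragraph{Support functions}
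Call a set \emph{regular} if it equals $\conv(F)-\R^d_{\ge0}$ for a finite nonempty $F\subseteq[-1,1]^d$. The sets $P(h)$ and $P(\mu)$ are regular, with $F$ given by the deterministic policies.

Let $\Lambda$ be the probability simplex in $\R^d$. For regular $P$, the function $\varphi_P(\lambda)=\max_{y\in P}\lambda\cdot y$ maps $\Lambda$ to $[-1,1]$ and is $1$-Lipschitz in the $\ell_1$ norm. Put $d_H(P,P')=\max_\Lambda|\varphi_P-\varphi_{P'}|\le2$. By the minimax theorem, the $\ell_\infty$ distance from $y$ to $P$ is
$\dist(y,P)=\max\{0,\max_{\lambda\in\Lambda}(\lambda\cdot y-\varphi_P(\lambda))\}$. Hence
\begin{equation}\label{eq:triangle}
\dist(y,P)\le\dist(y,P')+d_H(P,P').
\end{equation}
Writing $V(h,\cdot)=\varphi_{P(h)}$ and $Q(\mu,\cdot)=\varphi_{P(\mu)}$, equation \eqref{eq:bellman} becomes
\[
V(h,\lambda)=\max_aQ(\mu_{h,a},\lambda),\qquad
Q(\mu,\lambda)=\E_{h\sim\mu}[\lambda\cdot g(h)+V(h,\lambda)].
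\]

\paragraph{Overall structure}
Algorithm~\ref{alg} maintains a \emph{target} $y\in\R^d$, which lists the payoff still to be earned and the negated remaining thresholds. Each random choice replaces the target by a new one that is nearly achievable and has nearly the same mean. The parameters are
\begin{equation}\label{eq:params}
\alpha=\frac{\eps}{4T},\qquad
B=\Big\lceil\log_2\Big(8\alpha^{-2}\ln\big(2(12/\alpha)^d\big)\Big)\Big\rceil,\qquad
N=2^B,\qquad
\eta=\frac{\eps}{8T(B+1)}.
\end{equation}

\begin{algorithm}[t]
\caption{Threshold Halving}\label{alg}
\DontPrintSemicolon
$h\gets s_0$;\quad $\hat P\gets\conv\bigcup_a\Est(\mu_{h,a})$\;
$y\gets(\rho,-\Delta)$ for the largest $\rho\in[-1,1]$ with $(\rho,-\Delta)\in\hat P$ (take $\rho=-1$ if there is none)\;
\While{$|h|<T$}{
 \tcp{action selection}
 $\hat P_a\gets\Est(\mu_{h,a})$ for each $a\in\act$\;
 choose $\sigma\in\mathcal D(\act)$ and $z_a\in\hat P_a$ minimizing $\|y-\sum_a\sigma(a)z_a\|_\infty$\;
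 draw $a\sim\sigma$;\quad $y\gets z_a$;\quad play $a$ and observe $t$\;
 \tcp{threshold update}
 $I\gets\{1,\dots,N\}$;\quad draw $J\in I$ uniformly\;
 $h_J\gets hat$;\quad simulate $h_i\sim\mu_{h,a}$ for each $i\ne J$\;
 \While{$|I|>1$}{
  split $I$ into its first half $I_0$ and its second half $I_1$\;
  $\hat P_e\gets\Est(\nu_{I_e})$ for $e=0,1$\;
  choose $z_0\in\hat P_0$ and $z_1\in\hat P_1$ minimizing $\|y-(z_0+z_1)/2\|_\infty$\;
  $(I,y)\gets(I_e,z_e)$ for the $e$ with $J\in I_e$\;
 }
 $h\gets hat$;\quad $y\gets y-g(h)$\;
}
\end{algorithm}

\paragraph{Estimation}
The procedure $\Est(\mu)$ uses fresh samples to return a regular set within expected distance $\eta$ of $P(\mu)$. It is built in Lemmas~\ref{lem:scalar} and~\ref{lem:pareto}. For fixed $T$ and $A$ it makes $\tilde O(m\eta^{-2})$ calls, regardless of the size of the support of $\mu$.

\paragraph{Action selection}
As in T-UCT, the target is written as a mixture of points from the estimated sets of the actions. The point that belongs to the sampled action becomes the new target. If no mixture equals the target, we take a nearest one. All ties in the algorithm are broken by a fixed rule that depends only on $y$ and the estimated sets.

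\paragraph{Threshold update}
A list of $N=\tilde O(m\eps^{-2})$ outcomes represents $\mu_{h,a}$ well enough. Estimating the Pareto set of every entry to accuracy $\eps$ would, however, take about $\eps^{-4}$ calls even for $m=1$.

We instead estimate the \emph{average} Pareto set of each half of the list, divide the target between the halves, and continue only in the half that contains the real outcome. This takes $2\log_2N$ estimates. The position of the real outcome is independent of the list, so each half is followed with probability exactly $1/2$, whatever the estimation errors are.

\paragraph{Many constraints}
If $m>\eps^{-2}$, it is cheaper to avoid Pareto sets. The planner then runs exponential weights over the $d$ coordinates on simulated episodes, samples one of the resulting weight vectors, and plays greedily for it (Lemma~\ref{lem:many}).

\paragraph{Theoretical analysis}
The following theorem is proved in the Appendix.

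\begin{theorem}\label{thm}
There are absolute constants $C,c>0$ with the following property. For $\eps\in(0,1/2]$, put
\[
L=\ln\frac{2mAT}{\eps},\qquad
\Gamma=\Big(CA(\ln A)^2\Big(1+\frac{\ln(1/\eps)}{T}\Big)^2\Big)^T.
\]
\begin{enumerate}
\item[(a)] We have $n^*\le\Gamma L^4\,\eps^{-2}\min\{m,\eps^{-2}\}$. The planner calls the simulator only at states that it has already observed or simulated.
\item[(b)] If $T\ge2$ and $\eps\le1/16000$, then $n^*\ge c\,A^{T-1}\eps^{-2}\min\{m,\eps^{-2}\}$. This holds even if the planner may query every state and is promised a $(\Delta-\one)$-feasible policy.
\end{enumerate}
\end{theorem}

In the setting of \cite{tuct}, where $m=1$, a budget of $n$ calls thus gives violation and payoff loss $\tilde O(n^{-1/2})$ for fixed $T$ and $A$, uniformly over all feasible CMDPs. The theorem also yields exact feasibility and bounds for long discounted problems.

\begin{corollary}\label{cor}
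Let $\eps\in(0,1/2]$.
\begin{enumerate}
\item[(i)] Suppose a $(\Delta-\zeta\one)$-feasible policy exists for a known $\zeta\in(0,1]$. Then a planner can be exactly $\Delta$-feasible with payoff at least $\Opt-\eps$, within the budget of Theorem~\ref{thm}(a) for accuracy $\eps\zeta/3$.
\item[(ii)] Suppose all discount factors are at most $\gamma<1$ and $|r|,|c_j|\le1-\gamma$. Then $\ln^4(2m)\cdot(1/\eps)^{O(\ln A/(1-\gamma))}$ calls suffice for $\eps$-correctness, for every horizon.
\end{enumerate}
\end{corollary}

\section{Conclusion and Future Work}

For a fixed horizon and number of actions, we determined the number of simulations needed for online CMDP planning up to logarithmic factors. When $T$ and $A$ vary, our bounds differ by a factor $A$ and by constants and logarithms raised to the power $T$. We have counted simulator calls only. The nets and linear programs of Algorithm~\ref{alg} have polynomial size for fixed $m$, but their size is exponential in $m$. We leave open whether $\tilde O(m\eps^{-2})$ calls can be combined with running time polynomial in $m$. We have not evaluated the planner experimentally.

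\appendix
\section{Appendix}

\subsection{CMDPs That Require Many Simulations}\label{app:hard}

We describe the instances behind Theorem~\ref{thm}(b). They have two groups of states, called gates. At the first group, a good action depends on a hidden sign. At the second group, the agent must offset the costs it would have incurred at the first, and this requires information about many of the signs.

Let $T\ge2$ and $\kappa=2000\eps\le1/8$. If $m\ge8$, let $k$ be the largest power of $4$ with $k\le\min\{m/2,\,1/(4\kappa^2)\}$, so that $k\ge4$. If $m<8$, let $k=1$. In both cases $k=\Omega(\min\{m,\eps^{-2}\})$. All thresholds are $0$, and all rewards and costs not specified below are $0$.

\paragraph{Transitions and rewards}
Fix an action $\bot$. Playing $\bot$ in $s_0$ costs $-1$ in every constraint and leads to an absorbing state. This gives a $(\Delta-\one)$-feasible policy. Every other action leads from $s_0$ to a uniformly random one of $k$ \emph{reward gates} and $k$ \emph{balance gates}. The \emph{sign} $z$ of the action played at a gate is $-1$ for $\bot$ and $+1$ otherwise.

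Balance gates lead to the absorbing state. From reward gate $x$ onwards, the state records $x$ and the actions played. Let $W\subseteq\act^{T-1}$ be the set of words that do not start with $\bot$, so $|W|\ge A^{T-1}/2$. Gate $x$ has hidden parameters $(\theta_x,w_x)\in\{\pm1\}\times W$. If the word $w\in\act^{T-1}$ is played from this gate, the last transition leads to a winning state, with reward $1$, with probability
\[
\begin{cases}
1/2+\kappa&\text{if }w\notin W,\\
1/2+2\kappa&\text{if }w=w_x\text{ and }\theta_x=1,\\
1/2&\text{otherwise.}
\end{cases}
\]
With the remaining probability it leads to a losing state. The best winning probability available after an action of sign $z$ is therefore
\begin{equation}\label{eq:best}
1/2+\kappa+\kappa\theta_x(1+z)/2.
\end{equation}

\paragraph{Costs at the gates}
For $m<8$ there are none. For $m\ge8$, write $k=4^\tau$ and index coordinates by $x=(x',x'')\in\mathbb F_2^\tau\times\mathbb F_2^\tau$. Define
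\[
H_{xy}=(-1)^{x\cdot y},\qquad U_{xy}=k^{-1/2}(-1)^{x'\cdot x''}H_{xy}.
\]
Both $H/\sqrt k$ and $U$ are orthogonal. The matrix $HU$ has entries $\pm1$: with $f=j+y$, summing first over $x'$ gives
\[
(HU)_{jy}=k^{-1/2}\sum_{x',x''}(-1)^{f'\cdot x'+f''\cdot x''+x'\cdot x''}=(-1)^{f'\cdot f''}.
\]
For each of the $k$ indices $j$ we use two constraints. In the first, an action of sign $z$ costs $zH_{jx}$ at reward gate $x$ and $-z(HU)_{jx}$ at balance gate $x$. In the second, the costs at the gates are the negatives of these. Along any history, the reward and each cost are nonzero at most once, so our normalization holds.

\subsection{Proofs}

For a real random variable, $\|\cdot\|_q$ denotes the $L^q$ norm. We fix $q=\max\{2,\log_2A\}$, so that
\begin{equation}\label{eq:max}
\big\|\max_{a\in\act}|X_a|\big\|_q\le A^{1/q}\max_a\|X_a\|_q\le2\max_a\|X_a\|_q.
\end{equation}
Independent centered random variables satisfy \cite{rio}
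\begin{equation}\label{eq:rio}
\Big\|\sum_iX_i\Big\|_q^2\le(q-1)\sum_i\|X_i\|_q^2.
\end{equation}
By the usual volume bound, for $\beta\le1$ the simplex $\Lambda$ has an $\ell_1$-net $\Lambda_\beta\subseteq\Lambda$ of radius $\beta$ with at most $(3/\beta)^d$ points.

The first two lemmas construct \Est.

\begin{lemma}\label{lem:scalar}
For every source $\mu$ and $\beta\in(0,1/2]$, one can use at most
\[
\beta^{-2}A^{T-1}\Big(Cq^2\Big(1+\frac{\ln(1/\beta)}T\Big)^2\Big)^T
\]
calls to obtain a random function $\hat Q$ on $\Lambda$ with $\|\hat Q(\lambda)-Q(\mu,\lambda)\|_q\le\beta$ for every $\lambda\in\Lambda$.
\end{lemma}

\begin{proof}
We define estimates of level $\ell\ge0$ recursively. The sampling does not depend on $\lambda$, which we omit from the notation. Put $\hat V_\ell(h)=0$ if $|h|=T$, and $\hat V_\ell(h)=\max_a\hat Q_\ell(\mu_{h,a})$ otherwise. Put
\[
\hat Q_\ell(\mu)=\sum_{j=0}^{\ell}2^{j-\ell}\sum_{u=1}^{2^{\ell-j}}D_{j,u},\qquad
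D_{j,u}=\begin{cases}\lambda\cdot g(h)+\hat V_0(h)&j=0,\\ \hat V_j(h)-\hat V_{j-1}(h)&j\ge1,\end{cases}
\]
where each $D_{j,u}$ uses a fresh $h\sim\mu$ and fresh recursive estimates.

We show by induction on $i$ that, for $|h|=T-i$,
\begin{equation}\label{eq:ind}
\|\hat V_\ell(h)-V(h)\|_q^2\le2^{-\ell}(256q)^i\tbinom{\ell+i}{i},
\quad\text{and $\hat V_\ell(h)$ uses at most }2^\ell(4A)^i\tbinom{\ell+i}{i}\text{ calls.}
\end{equation}
This is trivial for $i=0$. Assume it for some $i<T$, and let $\mu$ be a source on histories of length $T-i$. Let $e_j$ be the largest $L^q$ error of $\hat V_j$ on such histories, and put $e_{-1}=1$. Since $\sum_{j\le\ell}\binom{j+i}{i}=\binom{\ell+i+1}{i+1}$, we have
\[
\sum_{j=0}^\ell2^je_j^2\le X,\qquad\text{where }X=(256q)^i\tbinom{\ell+i+1}{i+1}\ge1.
\]
The means of the levels telescope, so the squared bias of $\hat Q_\ell(\mu)$ is at most $e_\ell^2\le2^{-\ell}X$. Also $\|D_{j,u}\|_q\le e_j+e_{j-1}$, and centering at most doubles the norm. By \eqref{eq:rio},
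\[
\|\hat Q_\ell-\E\hat Q_\ell\|_q^2\le8(q-1)2^{-\ell}\sum_{j=0}^\ell2^j(e_j^2+e_{j-1}^2)
\le8(q-1)2^{-\ell}(3X+1)\le32(q-1)2^{-\ell}X.
\]
Adding the bias gives $\|\hat Q_\ell(\mu)-Q(\mu)\|_q^2\le64q\,2^{-\ell}X$. With $Y=(4A)^i\binom{\ell+i+1}{i+1}\ge1$, the number of calls used by $\hat Q_\ell(\mu)$ is at most $2^\ell(2+Y+Y/2)\le4\cdot2^\ell Y$. Maximizing over actions multiplies the squared error by at most $4$, by \eqref{eq:max}, and the number of calls by $A$. This proves \eqref{eq:ind} for $i+1$.

Write $b_\ell=\binom{\ell+T}{T}$, and take the least $\ell$ with $2^{-\ell}(256q)^Tb_\ell\le\beta^2$. The bounds above show that $\hat Q_\ell(\mu)$ has error at most $\beta$ for every source. By minimality, $2^\ell\le2\beta^{-2}(256q)^Tb_\ell$, so the number of calls is at most
\[
8\beta^{-2}(4A)^{T-1}(256q)^Tb_\ell^2.
\]
Evaluating $\sum_jb_jx^j=(1-x)^{-T-1}$ at $x=2^{-1/2}$ gives $b_\ell\le2^{\ell/2}4^{T+1}$. Hence $\ell=O(T\ln q+\ln(1/\beta))$. The lemma follows from $b_\ell\le(e(1+\ell/T))^T$ and $(\ln q)^2=O(q)$.
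\end{proof}

\begin{lemma}\label{lem:pareto}
There is a procedure $\Est(\mu)$ that runs Lemma~\ref{lem:scalar} with accuracy $\eta/16$ a total of $O(d\ln(1/\eta)+\ln A)$ times and returns a regular set $\hat P$. With probability at least $1-\eta/(4A)$,
\[
P(\mu)\subseteq\hat P\qquad\text{and}\qquad d_H(\hat P,P(\mu))\le\eta/2.
\]
In particular, when it is applied to at most $A$ sources, the largest of the $d_H$-errors has expectation at most $\eta$.
\end{lemma}

\begin{proof}
Let $\beta=\eta/8$ and make $R=\lceil8\ln(4A|\Lambda_\beta|/\eta)\rceil$ independent runs. For $\lambda\in\Lambda_\beta$, let $\tilde Q(\lambda)$ be a median of the results, clipped to $[-1,1]$. By Markov's inequality, one run errs at $\lambda$ by more than $\beta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-R/8}$. So with probability at least $1-\eta/(4A)$, all errors on the net are at most $\beta$. Return
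\[
\hat P=\big\{y\in[-1,1]^d:\ \lambda\cdot y\le\tilde Q(\lambda)+\beta\text{ for all }\lambda\in\Lambda_\beta\big\}-\R^d_{\ge0}.
\]
The polytope in braces always contains $-\one$, so $\hat P$ is regular.

On the event above, this polytope contains the points that generate $P(\mu)$, which gives the inclusion. Moreover $\varphi_{\hat P}\le Q(\mu,\cdot)+2\beta$ on the net. Both functions are $1$-Lipschitz, so $\varphi_{\hat P}\le Q(\mu,\cdot)+4\beta$ on $\Lambda$. For the last statement, the expectation is at most $\eta/2+2\cdot\eta/4$.
\end{proof}

Next we bound the error made by replacing a source with a list of samples.

\begin{lemma}\label{lem:list}
Let $\nu$ be the uniform source on $N$ independent samples from a source $\mu$, with $N$ as in \eqref{eq:params}. Then $\E\,d_H(P(\nu),P(\mu))\le\alpha$.
\end{lemma}

\begin{proof}
For each $\lambda$, the value $Q(\nu,\lambda)$ is an average of $N$ independent variables in $[-1,1]$ with mean $Q(\mu,\lambda)$. By the sub-Gaussian maximal inequality, the expected largest deviation on $\Lambda_{\alpha/4}$ is at most $\sqrt{2\ln(2|\Lambda_{\alpha/4}|)/N}\le\alpha/2$. Passing from the net to $\Lambda$ adds at most $\alpha/2$.
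\end{proof}

We can now analyze the threshold update.

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg} satisfies $\Gain\ge y^*-\eps\one$.
\end{lemma}

\begin{proof}
\emph{Reordering the randomness.} Condition on the past up to the choice of an action $a$. For every value of $J$, the entries $h_1,\dots,h_N$ are independent with law $\mu_{h,a}$. Hence $J$ is independent of the list. We may therefore generate the same process in another order. First draw the whole list. Then, in each halving, choose $e$ by a fresh fair coin after $z_0$ and $z_1$ have been computed. Finally, declare the one remaining entry to be the real history. The joint law is unchanged, because the halving loop uses $J$ only to choose $e$. We use this order from now on.

\emph{Two quantities.} Attach a \emph{true set} $P$ to the current target. It is $P(h)$ before an action is selected, $P(\mu_{h,a})$ just afterwards, and $P(\nu_I)$ once the list has been drawn. We follow the \emph{deficit} $\dist(y,P)$ and the vector
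\[
Z=y+(\text{total gain along }h).
\]
All random variables involved take finitely many values.

\emph{Initialization.} With probability at least $1-\eta/4$, all $A$ initial estimates satisfy the conclusion of Lemma~\ref{lem:pareto}. Then $y^*\in P(s_0)\subseteq\hat P$. So the initial target lies in $\hat P$, is at least $y^*$, and has deficit at most $\eta/2$. In any case, both this target and $y^*$ lie in $[-1,1]^d$. Initially, therefore,
\begin{equation}\label{eq:init}
\E Z\ge y^*-\eta\one\qquad\text{and}\qquad\E\dist(y,P)\le\eta.
\end{equation}

\emph{Moves.} Call an action selection or a single halving a \emph{move}. Let $y,P$ be the target and the true set before a move, and let $y',P'$ be those after it. Let $\xi$ be the largest $d_H$-error among the estimates made in the move. By Lemma~\ref{lem:pareto}, applied conditionally on the past, $\E\xi\le\eta$.

Put $\hat P=\conv\bigcup_a\hat P_a$ for an action selection and $\hat P=(\hat P_0+\hat P_1)/2$ for a halving. By \eqref{eq:bellman}, the same operation applied to the exact sets gives $P$. Support functions combine by a maximum in the first case and by an average in the second, so $d_H(\hat P,P)\le\xi$.

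Given everything before the draw of $a$ or $e$, the mean of $y'$ is a point of $\hat P$ nearest to $y$. Also, $y'$ belongs to the estimate of $P'$. Two applications of \eqref{eq:triangle} give
\begin{equation}\label{eq:move}
\|\E y'-\E y\|_\infty\le\E\dist(y,P)+\eta\qquad\text{and}\qquad\E\dist(y',P')\le\eta.
\end{equation}

\emph{Between moves.} Drawing the list leaves $Z$ unchanged and increases the expected deficit by at most $\alpha$, by Lemma~\ref{lem:list} and \eqref{eq:triangle}. After the last halving of a step, the true set is $g(hat)+P(hat)$. Extending $h$ and subtracting $g(hat)$ from $y$ then changes neither $Z$ nor the deficit.

\emph{Summation.} By \eqref{eq:init} and \eqref{eq:move}, the expected deficit is at most $\eta+\alpha$ before the first halving of each step, and at most $\eta$ before every other move. There are $T(B+1)$ moves. So over the episode, each coordinate of $\E Z$ changes by at most
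\[
2\eta T(B+1)+\alpha T=\eps/2.
\]
At the end the true set is $-\R^d_{\ge0}$, so $y\le\dist(y,P)\one$ and $\E y\le\eta\one$. Thus
\[
\Gain=\E Z-\E y\ge y^*-(2\eta+\eps/2)\one\ge y^*-\eps\one.\qedhere
\]
\end{proof}

The next lemma covers large $m$.

\begin{lemma}\label{lem:many}
There is an $\eps$-correct planner that makes at most $\Gamma L^2\eps^{-4}$ calls.
\end{lemma}

\begin{proof}
Let $\beta=\eps/7$. For $\lambda\in\Lambda$, let $\pi_\lambda$ be the following policy. At history $h$, it estimates every $Q(\mu_{h,a},\lambda)$ afresh by Lemma~\ref{lem:scalar} with accuracy $\beta/(4T)$, and it plays a maximizer $a$. By \eqref{eq:max}, $\E[V(h,\lambda)-Q(\mu_{h,a},\lambda)]\le\beta/T$. Summing over the steps gives
\begin{equation}\label{eq:greedy}
\lambda\cdot\Gain_{\pi_\lambda}\ge V(s_0,\lambda)-\beta.
\end{equation}

\emph{Testing a payoff $\rho\in[-1,1]$.} Put $y=(\rho,-\Delta)$ and $K=\lceil8\beta^{-2}\ln(4d/\beta)\rceil$. For $i=1,\dots,K$, simulate an episode of $\pi_{\lambda_i}$ and let $G_i\in[-1,1]^d$ be its total gain. The weights are
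\[
(\lambda_i)_j\propto\exp\Big(-\sqrt{\tfrac{\ln d}{2K}}\sum_{i'<i}(G_{i'}-y)_j\Big).
\]
Let $\bar G$ be the average of the $G_i$, and let $\bar M$ be the average of the $\Gain_{\pi_{\lambda_i}}$. The test \emph{accepts} if $\bar G\ge y-3\beta\one$.

The regret bound for exponential weights \cite[Theorem 2.2]{cbl}, scaled to losses in $[-2,2]$, states that
\begin{equation}\label{eq:hedge}
\frac1K\sum_i\lambda_i\cdot(G_i-y)\le\min_j(\bar G-y)_j+\sqrt{8\ln d/K}\le\min_j(\bar G-y)_j+\beta.
\end{equation}
Call the test \emph{good} if $\|\bar G-\bar M\|_\infty\le\beta$ and $|\frac1K\sum_i\lambda_i\cdot(G_i-\Gain_{\pi_{\lambda_i}})|\le\beta$. By the Azuma--Hoeffding inequality, this fails with probability at most $2(d+1)e^{-K\beta^2/2}\le\beta^2$.

A good test that accepts has $\bar M\ge y-4\beta\one$. A good test with $\rho\le\Opt$ does accept. Indeed, in that case $y\in P(s_0)$, so $V(s_0,\lambda_i)\ge\lambda_i\cdot y$, and \eqref{eq:greedy} shows that the left side of \eqref{eq:hedge} is at least $-2\beta$.

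\emph{The planner.} Test $\rho=-1$. Then bisect $[-1,1]$ until the interval has length at most $\beta$, moving the lower end to an accepted midpoint and the upper end to a rejected one. Take the test made at the final lower end, draw $i\in\{1,\dots,K\}$ uniformly, and follow its policy $\pi_{\lambda_i}$ in the real episode.

There are at most $1+\lceil\log_2(2/\beta)\rceil\le1/\beta$ tests, so all are good with probability at least $1-\beta$. In that case the upper end stays at least $\Opt$, and the selected test has $\bar M\ge y^*-5\beta\one$. Otherwise $\bar M\ge y^*-2\cdot\one$. Hence $\Gain=\E\bar M\ge y^*-7\beta\one$.

The planner runs $O(L^2\eps^{-2})$ episodes. Each uses Lemma~\ref{lem:scalar} $TA$ times with accuracy $\eps/(28T)$. Since $\ln(28T/\eps)/T=O(1+\ln(1/\eps)/T)$ and $T^3\le C^T$, the stated bound follows.
\end{proof}

The remaining lemmas concern the instances of Section~\ref{app:hard}. We draw all pairs $(\theta_x,w_x)$ independently and uniformly. The first lemma shows that the constraints leave room to profit from the hidden signs.

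\begin{lemma}\label{lem:width}
Let $m\ge8$ and $F(\theta)=\max\{\theta\cdot u:\|u\|_\infty\le1,\ \|U^\top u\|_\infty\le1\}$. Then $\E F(\theta)\ge k/200$.
\end{lemma}

\begin{proof}
By linear programming duality, $F(\theta)=\min\{\|a\|_1+\|b\|_1:\theta=a+Ub\}$. Suppose $F(\theta)\le k/100$. Take optimal $a,b$ and round their entries towards zero to obtain integer vectors $a',b'$. Then $\|a-a'\|_2^2\le\|a\|_1$ and $\|b-b'\|_2^2\le\|b\|_1$, so $\|\theta-a'-Ub'\|_2^2\le k/50$.

With the convention $\sign0=1$, it follows that $\theta=\sign(a'+Ub')+2f$ for an integer vector $f$ with $\|f\|_1\le k/50$. So $\theta$ is determined by the point $(a',b',f)\in\mathbb Z^{3k}$, whose $\ell_1$ norm is at most $3k/100$. The number of such points is at most
\[
32^{3k/100}\Big(\sum_{i\in\mathbb Z}32^{-|i|}\Big)^{3k}=2^{0.15k}(33/31)^{3k}\le2^{k/2}\le2^{k-1}.
\]
Thus $F>k/100$ with probability at least $1/2$. Since $F\ge0$, the lemma follows.
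\end{proof}

For a planner and a fixed gate, define the \emph{forced run} as follows. If the planner's first real action is not $\bot$, send it to that gate and let $S$ be the sign of its next action. Otherwise let $S=0$. Simulator calls are answered as usual, and the run stops once $S$ is determined.

\begin{lemma}\label{lem:corr}
Suppose a planner is $\eps$-correct on all instances of Section~\ref{app:hard}. Then there are a gate and a vector $o\in\{\pm k^{-1/2}\}^k$ such that the forced run for this gate satisfies $\E[S\,(o\cdot\theta)]\ge1/400$.
\end{lemma}

\begin{proof}
Fix an instance. Let $p$ be the probability that the planner starts with $\bot$. Let $u_x$ and $v_x$ be the means of $S$ in the forced runs for reward gate $x$ and balance gate $x$. The real gate is uniform and independent of the planner's earlier computation. So \eqref{eq:best} gives
\begin{equation}\label{eq:payoff}
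\Payoff\le(1-p)\,b(\theta)+\frac{\kappa}{4k}\,\theta\cdot u,\qquad
b(\theta)=\frac14+\frac\kappa2+\frac{\kappa}{4k}\sum_x\theta_x\ge\frac14.
\end{equation}
A policy that knows the instance can realize $p=0$ and any $u,v\in[-1,1]^k$ with equality in \eqref{eq:payoff}.

If $m<8$, then $k=1$ and $\Opt\ge b(\theta)+\kappa/4$. Correctness gives $\theta u\ge1-4\eps/\kappa\ge1/400$, so the reward gate and $o=1$ will do.

Let $m\ge8$. The two constraints with index $j$ have expected costs $-p\pm(H(u-Uv))_j/(2k)$. Every policy with $v=U^\top u$ is therefore feasible, and
\[
\Opt\ge b(\theta)+\frac{\kappa}{4k}F(\theta).
\]
For the planner, correctness gives $\|H(u-Uv)\|_\infty\le2k(\eps+p)$. As $H/\sqrt k$ is orthogonal, $\|u-Uv\|_2\le2k(\eps+p)$. Now use \eqref{eq:payoff}, the Cauchy--Schwarz inequality and $\kappa\sqrt k\le1/2$:
\[
\Payoff\le b(\theta)-\frac p4+\frac{\kappa}{4k}\,\theta\cdot Uv+\frac{\kappa\sqrt k}{2}(\eps+p)
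\le b(\theta)+\frac{\kappa}{4k}\,\theta\cdot Uv+\frac\eps4.
\]
Since $\Payoff\ge\Opt-\eps$, we obtain $\theta\cdot Uv\ge F(\theta)-5k\eps/\kappa=F(\theta)-k/400$.

Averaging over instances and applying Lemma~\ref{lem:width} gives $\sum_x\E[v_x(U^\top\theta)_x]\ge k/400$. Some term is at least $1/400$. Take the corresponding balance gate, and let $o$ be the corresponding column of $U$.
\end{proof}

Such a correlation requires many calls.

\begin{lemma}\label{lem:info}
If a planner makes at most $n$ calls, then every forced run and every $o\in\{\pm k^{-1/2}\}^k$ satisfy
\[
\big(\E[S\,(o\cdot\theta)]\big)^2\le\frac{32\kappa^2n}{k|W|}.
\]
\end{lemma}

\begin{proof}
The \emph{transcript} consists of the planner's random seed, its calls and their answers. It determines $S$. Let $\bar\theta_x$ be the conditional mean of $\theta_x$ given the transcript.

The law of each answer depends on at most one pair $(\theta_x,w_x)$. So the likelihood of a transcript factorizes over $x$, and the pairs are independent given the transcript. Hence $\E[\bar\theta_x\bar\theta_{x'}]=\E[\theta_x\theta_{x'}]=0$ for $x\ne x'$. Since $|S|\le1$,
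\begin{equation}\label{eq:orth}
\big(\E[S\,(o\cdot\theta)]\big)^2=\big(\E[S\,(o\cdot\bar\theta)]\big)^2\le\E(o\cdot\bar\theta)^2=\frac1k\sum_x\E\bar\theta_x^2.
\end{equation}

Fix $x$, and let $f_\pm$ be the densities of the transcript given $\theta_x=\pm1$. Then
\[
\E\bar\theta_x^2=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\KL(f_-\|f_+).
\]
For $w\in W$, let $n_{x,w}$ count the calls to the last transition of the word $w$ below reward gate $x$, and put $n_x=\sum_wn_{x,w}$. Fix $w_x=w$ and the parameters of all other gates. The two values of $\theta_x$ then differ only in this one transition, where the divergence per call is $-\frac12\ln(1-16\kappa^2)\le16\kappa^2$. When $\theta_x=-1$, the law of the transcript does not depend on $w_x$. Joint convexity and the chain rule for relative entropy now give
\[
\KL(f_-\|f_+)\le\frac{16\kappa^2}{|W|}\sum_{w\in W}\E[n_{x,w}\mid\theta_x=-1]\le\frac{32\kappa^2}{|W|}\,\E n_x.
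\]
Substitute this into \eqref{eq:orth} and use $\sum_xn_x\le n$.
\end{proof}

It remains to combine the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm}]
(a) If $m>\eps^{-2}$, apply Lemma~\ref{lem:many}. Otherwise use Algorithm~\ref{alg}, which is $\eps$-correct by Lemma~\ref{lem:correct}. As $m\le\eps^{-2}$, both $B$ and $\ln(16/\eta)$ are $O(\ln(2T/\eps))$. In particular they are $O(L)$, and $1+\ln(16/\eta)/T=O(1+\ln(1/\eps)/T)$.

The algorithm invokes \Est{} $(T+1)A+2TB=O(TAL)$ times. Each invocation runs Lemma~\ref{lem:scalar} $O(mL)$ times, and each run makes at most
\[
O(T^2L^2\eps^{-2})\,A^{T-1}\Big(Cq^2\Big(1+\frac{\ln(1/\eps)}T\Big)^2\Big)^T
\]
calls. The lists take at most $TN=O(T^3mL\eps^{-2})$ further calls. Since $q=O(\ln A)$ and $T^3\le C^T$, the total is at most $\Gamma L^4m\eps^{-2}$. Both planners query only states that they have already obtained.

(b) By Lemmas~\ref{lem:corr} and~\ref{lem:info}, a planner that is $\eps$-correct on the instances of Section~\ref{app:hard} and makes at most $n$ calls has
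\[
n\ge\frac{k|W|}{32\cdot400^2\,\kappa^2}=\Omega\big(A^{T-1}\eps^{-2}\min\{m,\eps^{-2}\}\big).
\]
These instances have a $(\Delta-\one)$-feasible policy, and neither lemma restricts the states that may be queried.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Let $\eps'=\eps\zeta/3$, and run the planner with accuracy $\eps'$ and thresholds $\Delta-\eps'\one$. Its costs are then at most $\Delta$, provided the tightened problem is feasible. To see that it is, follow the strictly feasible policy with probability $\eps/3$ and an optimal policy otherwise. This mixture meets the tightened thresholds and has payoff at least $\Opt-2\eps/3$. So the planner's payoff is at least $\Opt-2\eps/3-\eps'\ge\Opt-\eps$.

(ii) Let $T'=\lceil\ln(4/\eps)/(1-\gamma)\rceil$. The steps from time $T'$ onwards contribute at most $\eps/4$ in absolute value to each coordinate of the gain. Run the planner with horizon $T'$, thresholds $\Delta+(\eps/4)\one$ and accuracy $\eps/2$, and play arbitrarily afterwards. If $T<T'$, pad the episode with steps of zero gain. An optimal policy of the original problem is feasible for the truncated one and earns at least $\Opt-\eps/4$ there. The resulting planner is therefore $\eps$-correct. Finally, $\ln(2/\eps)\le T'$ gives $\Gamma=A^{O(T')}$, and the bound follows from Theorem~\ref{thm}(a).
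\end{proof}

\end{document}
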